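# The metric entropy and the order of smoothness of infimal value functions of min-max type

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note measures how much simpler than an arbitrary Lipschitz function the infimal value function $\varphi(x)=\inf_{y\in\mathbb R^m}\max_{0\le k\le s}g_k(x,y)$ is, when $x\in[0,1]^n$, the minimizers stay in a fixed cube and the data are bounded in $C^r$ for an integer $r\ge2$. Let $s\ge1$ and $m\le r$. For $n=1$ we prove that the metric entropy of this class in the uniform norm has the exact exponent $(m+1)/r-m/r^2$. For $n\ge2$ we obtain upper and lower estimates. They do not coincide, but for $r\ge3$ they show that the exponent falls short of $(n+m)/r$ by an amount of order $m/(nr^2)$. For every $n$ and every $0<p<\infty$ we determine exactly the order of smoothness of the class in $L^p$.

**Key Words.** infimal value function, metric entropy, Besov regularity, lower envelope

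**AMS subject classification.** 41A46, 46E35, 49J52, 90C31

## 1 Motivation and preliminary results

We consider the min-max functions studied by Dorsch, Jongen and Shikhman [5] and by Boţ [1]. Fix integers $n,m\ge1$, $s\ge0$ and $r\ge2$. For $g_0,\dots,g_s\in C^r(\mathbb R^n\times\mathbb R^m)$ put

$$\sigma(x,y):=\max_{0\le k\le s}g_k(x,y),\qquad \varphi(x):=\inf_{y\in\mathbb R^m}\sigma(x,y),\qquad M(x):=\{y:\sigma(x,y)=\varphi(x)\}.$$

Condition C\* requires that $M$ is locally bounded and that, for every $x$, each minimizing sequence of $\sigma(x,\cdot)$ has a convergent subsequence. Under this condition the infimum can locally be taken over a fixed compact set [5, Lemma 2.1]. Moreover, $\varphi$ is locally Lipschitzian and its Clarke subdifferential can be estimated by means of Lagrange multipliers [1, Theorem 4 and Remark 1].

These results use one derivative of the data, and the example $|x|$ shows that further derivatives do not make $\varphi$ differentiable. We ask what trace they do leave in $\varphi$.

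Let $\|\cdot\|_{C^r}$ be the largest supremum norm on the unit cube of a partial derivative of order at most $r$. We denote by $\mathcal F$ the class of the restrictions to $[0,1]^n$ of all $\varphi$ for which Condition C\* holds, $M(x)\subseteq[0,1]^m$ for $x\in[0,1]^n$, and $\|g_k\|_{C^r}\le1$ for all $k$. Its members satisfy

$$\varphi(x)=\min_{y\in[0,1]^m}\sigma(x,y).\tag{1}$$

Under Condition C\*, every $\varphi$ with $C^r$ data is locally a rescaled member of $\mathcal F$. The class grows with $s$ and with $m$. If the $g_k$ are $1$-periodic in each $y_i$ and $\|g_k\|_{C^r}\le1$, then (1) defines a member of $\mathcal F$. To see this, add to all $g_k$ a smooth coercive function $\zeta(y)\ge0$ with zero set $[0,1]^m$. All our examples will be of this kind.

We use two measures of complexity. The *metric entropy* $\mathcal H(\varepsilon)$ is the binary logarithm of the least number of sets of uniform diameter at most $2\varepsilon$ which cover $\mathcal F$. We write $\underline\kappa$ and $\overline\kappa$ for the lower and the upper limit of $\log\mathcal H(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.

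For $0<p<\infty$, the *order of smoothness* $\theta_p$ is the supremum of all $\theta$ for which there exist $q\in\mathbb N$ and $C$ with

$$\|\Delta_h^q\varphi\|_{L^p}\le C|h|^\theta\qquad\forall\varphi\in\mathcal F\ \ \forall h\in\mathbb R^n.$$

Here $\Delta_h^q$ is the finite difference of order $q$, and one integrates over all $x$ with $x,x+qh\in[0,1]^n$. Thus $\theta_p$ is the critical exponent of $\mathcal F$ in the scale of Besov spaces $B^\theta_{p,\infty}$ defined by differences.

The following result is due to Kolmogorov and Tikhomirov [8].

**Theorem 1** *In the uniform norm, the unit ball of $C^r([0,1]^d)$ has metric entropy of order $\varepsilon^{-d/r}$. The set of $1$-Lipschitzian functions $[0,1]^d\to[-1,1]$ has metric entropy of order $\varepsilon^{-d}$.*

Since $\varphi$ depends on the data in a nonexpansive way, this gives

$$\frac nr\le\underline\kappa\le\overline\kappa\le\min\Big\{n,\frac{n+m}r\Big\}.\tag{2}$$

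The closest earlier work is Yomdin's study of maxima of smooth families by entropy methods and polynomial approximation of the data [13, 14]. For finite maxima without inner variables and $p\ge1$, the barrier $1+1/p$ for the order of smoothness is classical [2]. For $s\ge1$ we know of no earlier improvement of (2) and of no determination of $\theta_p$.

Put

$$\alpha_-:=r+(n-1)\Big(\frac r2-1\Big),\qquad \alpha_+:=r+(n-1)(r-1).$$

For $s\ge1$ and $m\le r$ we will prove that

$$\frac{n+m}r-\frac m{r\alpha_-}\le\underline\kappa\le\overline\kappa\le\frac{n+m}r-\frac m{r\alpha_+}\tag{3}$$

and

$$\theta_p=\min\Big\{\frac{r^2}{(m+1)r-m},\ 1+\frac{r-m}{pr}\Big\}.\tag{4}$$

The two sides of (3) agree when $n=1$. For instance, if $n=m=1$ and $r=2$, then (2) leaves the interval $[1/2,1]$, and the true exponent is $3/4$. For $n\ge2$ a gap remains in (3), whereas (4) is exact in every dimension.

Below, $C$ and $c$ denote positive constants. They may depend on $n,m,s,r$ and on fixed auxiliary parameters, but not on the data or on the scales involved.

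A family of sets or functions is *semialgebraic* if it is so jointly in the parameter and the variable. Recall that first-order formulas preserve semialgebraicity and that semialgebraic set-valued mappings have semialgebraic selections [6]. We also need the following uniform bounds. Part (a) is contained in [14, Chapter 5]. Parts (b) and (c) follow from smooth cell decomposition [6, Chapter 7], the integral bound in (c) being a consequence of (b) and Fubini's theorem.

**Theorem 2** *For a fixed semialgebraic family, the following statements hold with constants independent of the member.*

*(a) The boundary of a set in $\mathbb R^n$ meets at most $CL^{n-1}$ of the $L^n$ closed cubes of side $1/L$ which subdivide $[0,1]^n$, with $C$ independent of $L$.*

*(b) Given $q$, the domain of a function $u$ of one variable splits into at most $C$ points and open intervals. On each of these intervals $u$ is $C^q$ and $u,u',\dots,u^{(q)}$ are monotone.*

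*(c) If $u:U\to[-1,1]$ and $U\subseteq[0,1]^n$, then almost every point of $U$ is an interior point at which $u$ is differentiable, and $\int_U|\nabla u|\le C$.*

We end the section with a weak form of a theorem of Schmidt [10].

**Theorem 3** *Let $\omega_1,\dots,\omega_d$ be real algebraic numbers, linearly independent over $\mathbb Q$. There is $c>0$ such that $|\sum_i n_i\omega_i|\ge c(\max_i|n_i|)^{-d}$ for all nonzero $(n_1,\dots,n_d)\in\mathbb Z^d$.*

## 2 The main result

In this section we prove the upper estimate in (3). Only formula (1) and the bounds $\|g_k\|_{C^r}\le1$ will be used.

We first eliminate $y$. Let $(u_\nu)$ be the tensor grid of $r^m$ equidistant points in $[0,1]^m$, let $(\pi_\nu)$ be the associated Lagrange polynomials, and let $D:=(s+1)r^m$. The function

$$\Psi:\mathbb R^D\to\mathbb R,\qquad\Psi(z):=\min_{u\in[0,1]^m}\max_{0\le k\le s}\sum_\nu z_{k,\nu}\pi_\nu(u),$$

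is semialgebraic, positively homogeneous and Lipschitzian, say with constant $\Lambda$.

**Lemma 4** *Let $1/\delta\in\mathbb N$ and $N=\delta^{-m}$. There are mappings $z_1,\dots,z_N:[0,1]^n\to\mathbb R^D$, whose components have $C^r$-norm at most $1$, such that $\psi:=\min_i\Psi\circ z_i$ satisfies $|\varphi-\psi|\le C\delta^r$.*

**Proof.** Divide $[0,1]^m$ into cubes $y_i+\delta[0,1]^m$ and put $z_i(x):=(g_k(x,y_i+\delta u_\nu))_{k,\nu}$. Interpolation reproduces polynomials of degree less than $r$. By Taylor's formula, it therefore approximates $u\mapsto g_k(x,y_i+\delta u)$ up to $C\delta^r$. Maxima and minima do not increase this error. ■

Two of the functions $\Psi\circ z_i$ may cross infinitely often, so the combinatorial bounds for lower envelopes [11] do not apply. As a substitute, we show that outside few subcubes two such functions either stay apart or have nearly the same slope. Let $\mathcal P$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^D$ of degree less than $r$.

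**Lemma 5** *There are a constant $C_0\ge2$ and, for each integer $L\ge2$, a number $T_L$ with the following property. Given $P,\tilde P\in\mathcal P$, one can declare at most $C_0L^{n-1}$ of the subcubes of $[0,1]^n$ of side $1/L$ to be exceptional so that, for any other subcube $Q$ and any $1$-Lipschitzian $R:[0,1]^n\to\mathbb R^D$ with $|R|\le1$, the function*

$$f:=\Psi\circ(P+R)-\Psi\circ\tilde P$$

*satisfies $|f|>\Lambda$ throughout $Q$ or is $T_L$-Lipschitzian on $Q$.*

**Proof.** Put $G(x,z):=\Psi(P(x)+z)-\Psi(\tilde P(x))$. For $T>0$ define

$$A:=\{x:|G(x,0)|\le2\Lambda\},$$

$$S:=\Big\{x:\ \limsup_{x'\to x}\frac{|G(x',z)-G(x,z)|}{|x'-x|}>T\ \text{ for some } z \text{ with } |z|\le1\Big\}.$$

These sets form semialgebraic families with parameter $(P,\tilde P,T)$. For $x\in S$ choose such a vector $z(x)$, semialgebraically in $x$ and the parameter. On $U:=A\cap S\cap[0,1]^n$ the function $u(x):=G(x,z(x))$ satisfies $|u|\le3\Lambda$. For $x,x'\in U$ one has

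$$|G(x',z(x))-G(x,z(x))|\le|u(x')-u(x)|+\Lambda|z(x')-z(x)|.$$

Hence $T<|\nabla u|+\Lambda|\nabla z|$ almost everywhere on $U$. By Theorem 2(c), the measure of $U$ is at most $C/T$. Fix $T>CL^n$, so that $U$ contains no subcube.

Call a subcube exceptional if it meets the boundary of $A$ or of $S$. Theorem 2(a) gives the required count. Any other subcube $Q$ is disjoint from $A$ or from $S$.

In the first case, $|f(x)|\ge|G(x,0)|-\Lambda>\Lambda$ on $Q$. In the second case, $f(x)=G(x,R(x))$ has pointwise Lipschitz constant at most $T_L:=T+\Lambda$ at every point of the convex set $Q$. It is thus $T_L$-Lipschitzian there. ■

We iterate this alternative through the scales, in the manner of the broad-narrow argument of Bourgain and Guth [3]. An *$L$-adic cube* is a closed cube of one of the grids of mesh $L^{-j}$, $j\ge0$, in $[0,1]^n$.

**Lemma 6** *For each $\gamma>0$ there are $L$ and $C$ such that the following holds. Let $\psi$ and $N$ be as in Lemma 4, and let $w_0\le\ell\le1$ be powers of $1/L$. Then there is a finite family of patches $(Q,F)$, where $Q$ is an $L$-adic cube of side $w\in[w_0,\ell]$ and*

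$$F=\Psi\circ P+E\ \text{ on } Q,\qquad P\in\mathcal P,\qquad |E|\le Cw^r,$$

*the coefficients of $P$ being bounded by $C$, with these properties:*

*(a) $\psi(x)$ is the minimum of $F(x)$ over the patches with $x\in Q$;*

*(b) there are at most $CN\ell^{-n}(\ell/w_0)^{n-1+\gamma}$ patches;*

*(c) a cube of side $w>w_0$ carries at most $C$ patches, and for each of them $E$ is $Cw^{r-1}$-Lipschitzian.*

**Proof.** Choose $L$ with $L^\gamma\ge C_0$. Write $f_i:=\Psi\circ z_i$, and say that $i$ *touches* a cube if $f_i=\psi$ at one of its points. We define recursively sets of indices $\mathcal I(W)$, starting with $\mathcal I(W):=\{1,\dots,N\}$ for all cubes of side $\ell$.

Let $W$ have side $w$, and let $P_{i,W}$ be the Taylor polynomial of $z_i$ of degree $r-1$ at a corner of $W$. On $W$ the remainder $z_i-P_{i,W}$ is bounded by $C_1w^r$ and is $C_1w^{r-1}$-Lipschitzian.

Suppose that $w>w_0$. The *pattern* of $i\in\mathcal I(W)$ is the set of those of the $L^n$ children of $W$ which $i$ touches. There are at most $2^{L^n}$ patterns. Choose one representative index for each pattern that occurs.

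Take $i\in\mathcal I(W)$, and let $i'$ represent its pattern. Apply Lemma 5 to $P_{i,W}$ and $P_{i',W}$, after rescaling $W$ to the unit cube and dividing all values by $C_1w^r$. For each child $Q$ in the pattern, put $i$ into $\mathcal I(Q)$ if $Q$ is exceptional. Otherwise say that $i$ is *absorbed* in $Q$.

Suppose that $i$ is absorbed in $Q$. Both $i$ and $i'$ touch $Q$, so $f_i-f_{i'}$ has a zero in $Q$. At this zero $|f_i-\Psi\circ P_{i',W}|\le\Lambda C_1w^r$, which excludes the first alternative of Lemma 5. Thus $f_i-\Psi\circ P_{i',W}$ is $Cw^{r-1}$-Lipschitzian and bounded by $Cw^r$ on $Q$.

These bounds survive when $f_i$ is replaced by the minimum $F$ of the $f_i$ over all indices of this pattern that are absorbed in $Q$. We record $(Q,F)$ as a patch. Finally, for every cube $W$ of side $w_0$ and every $i\in\mathcal I(W)$, we record the patch $(W,f_i)$ with $P=P_{i,W}$.

Property (c) holds by construction. For (a), note that $F\ge\psi$ for every patch. Given $x$, choose $i$ with $f_i(x)=\psi(x)$ and a nested chain of cubes containing $x$. The index $i$ touches all of them, so it is either absorbed in one of them or survives to the last one. In both cases some patch has $F(x)=\psi(x)$.

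For (b), observe that after $j$ steps there are at most $N\ell^{-n}(C_0L^{n-1})^j$ pairs $(i,W)$ with $i\in\mathcal I(W)$. Each pair contributes to at most $L^n$ patches. Summing over $j\le\log_L(\ell/w_0)$ gives the claim. ■

We can now state the upper estimate.

**Theorem 7** *For all $n,m\ge1$, $s\ge0$ and $r\ge2$ one has*

$$\overline\kappa\le\min\Big\{n,\ \frac{n+m}r-\frac m{r\alpha_+}\Big\}.$$

**Proof.** The second expression is at least $n$ when $m\ge\alpha_+=(r-1)n+1$. In view of (2), we may therefore assume that $m\le\alpha_+$.

Fix $\gamma>0$ and the corresponding $L$. Let $\delta<1$ be a power of $1/L$, and let $B$ be the largest power of $L$ not exceeding $\delta^{-m/\alpha_+}$. Apply Lemma 4, and then Lemma 6 with $w_0=\delta$ and $\ell=B\delta\le1$.

We describe each patch up to an error $C\delta^r$. Specifying $Q$ and rounding the coefficients of $P$ takes $C\log(1/\delta)$ bits. If $w=\delta$, we neglect $E$. If $w>\delta$, then (c) and Theorem 1, after rescaling, describe $E$ with $C(w/\delta)^{rn}$ bits. By (b) and (c), the total number of bits is at most

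$$C\delta^{-m}\ell^{-n}B^{n-1+\gamma}\log\frac1\delta+C\sum_{\delta<w\le\ell}w^{-n}\Big(\frac w\delta\Big)^{rn}\le C\delta^{-n}\big(\delta^{-m}B^{\gamma-1}+B^{(r-1)n}\big)\log\frac1\delta,$$

where $w$ runs through powers of $1/L$. By (a), two members of $\mathcal F$ with the same description differ by at most $C\delta^r$. The choice of $B$ now gives

$$\mathcal H(C\delta^r)\le C\delta^{-n-m+m/\alpha_+-\gamma}\log(1/\delta).$$

Since $\mathcal H$ is monotone and $\gamma$ is arbitrary, the assertion follows. ■

## 3 Lower estimates and the case of one parameter

The graph of $\max\{\Phi,-\Phi\}$ has a sharp valley along the zero set of $\Phi$. We let $y$ select one of many such valleys, and we deepen each of them independently at many places.

The selection is made by a function which is locally constant on many small cubes. Its construction follows an idea going back to Whitney [12] and Kaufman [7]. We write $\nabla^i$ for the derivatives of order $i$.

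**Lemma 8** *Let $m\le r$, let $b\ge4$ be an integer and put $\beta:=b-2$. For every $j\ge1$ there are a smooth function $\Gamma_j:\mathbb R^m\to\mathbb R$, $1$-periodic in each variable, and nonoverlapping cubes $Y_\mu\subseteq[1/b,1-1/b]^m$ of side $b^{-j-1}$, $0\le\mu<\beta^{mj}$, such that*

$$\Gamma_j=\mu\beta^{-mj}\ \text{ on }Y_\mu,\qquad|\nabla^i\Gamma_j|\le C(b\beta^{-m/r})^{ij}\quad(0\le i\le r),$$

*with $C$ independent of $j$.*

**Proof.** Let $\vartheta$ be smooth, $1$-periodic and equal to $d-1$ on $[(d+1/b)/b,(d+1-1/b)/b]$ for $d=1,\dots,b-2$. Put

$$\Gamma_j(y):=\sum_{l=1}^j\sum_{k=1}^m\beta^{-m(l-1)-k}\,\vartheta(b^{l-1}y_k).$$

Consider the $b$-adic cubes of side $b^{-j-1}$ for which, in every coordinate, the first $j$ digits lie in $\{1,\dots,b-2\}$ and the next digit is $1$. On such a cube $\vartheta(b^{l-1}y_k)+1$ is the $l$-th digit of the $k$-th coordinate. The double sum is then an expansion in base $\beta$, and every multiple of $\beta^{-mj}$ in $[0,1)$ occurs once.

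The functions $\Gamma_j$ are uniformly bounded. For $1\le i\le r$, the derivatives of order $i$ of the $l$-th summand are bounded by $C\beta^{-ml}b^{il}\le C(b\beta^{-m/r})^{il}$. Since $b\beta^{-m/r}>1$, summation gives the estimate. ■

The valleys will lie along hyperplanes, each of which must contain many points avoided by all the others. For $n=1$ an arithmetic progression would do. In general we use the device of trace-zero elements of a totally real number field, which is due to Pohoata [9] in the setting of one point on each line. We add a pair of orthogonal lattices in order to obtain many points on each hyperplane.

**Lemma 9** *For each $\gamma>0$ there is $c_0\in(0,1]$ such that, for all large $B$, there are finite sets $\mathcal A,\mathcal V,\mathcal T\subseteq[-1,1]$ with the following properties. One has*

$$|\mathcal A|=\lceil B^{r/2-1}\rceil,\qquad|\mathcal V|\ge B^{1-\gamma},\qquad|\mathcal T|\ge B^{r-\gamma},$$

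*distinct elements of $\mathcal V$ are at least $c_0/B$ apart, and*

$$\big||a'-a|^2-2\langle a'-a,v\rangle+t-t'\big|\ge c_0B^{-r}\tag{5}$$

*for all $v\in\mathcal V^{n-1}$ and all distinct pairs $(a,t),(a',t')\in\mathcal A^{n-1}\times\mathcal T$.*

**Proof.** Fix an integer $\nu>2/\gamma$ and a totally real field of degree $r\nu$ inside $\mathbb R$, for instance a suitable subfield of a real cyclotomic field. Let $\mathcal O$ be its ring of integers, and let $\|\xi\|$ be the largest modulus of a conjugate of $\xi$. The form $\operatorname{Tr}(\xi\xi')$ is positive definite. Consider three subgroups of $\mathcal O$:

- $\mathcal L_V$, any subgroup of rank $2\nu-1$;
- $\mathcal L_A$, its orthogonal complement for the trace form, of rank $(r-2)\nu+1$;
- $\mathcal L_T$, the elements of trace zero, of rank $r\nu-1$.

With $X:=B^{1/(2\nu)}$ put

$$\mathcal V:=\{\xi/X:\xi\in\mathcal L_V,\ \|\xi\|\le X\},\qquad\mathcal T:=\{\xi/X^2:\xi\in\mathcal L_T,\ \|\xi\|\le X^2\},$$

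and choose $\mathcal A$ inside $\{\xi/X:\xi\in\mathcal L_A,\ \|\xi\|\le X\}$. A subgroup of rank $d$ has at least $cX^d$ elements with $\|\xi\|\le X$. This yields the stated cardinalities for large $B$. By Theorem 3, applied to a basis of $\mathcal L_V$, distinct elements of $\mathcal V$ are at least $cX^{-2\nu}=c/B$ apart.

The expression in (5) equals $|\xi|/X^2$ for some $\xi\in\mathcal O$ with $\|\xi\|\le CX^2$. If $a\ne a'$ and $e:=X(a'-a)$, then $\operatorname{Tr}\xi=\sum_i\operatorname{Tr}(e_i^2)>0$. If $a=a'$, then $\xi=X^2(t-t')\ne0$. In both cases $\xi\ne0$, so the product of its conjugates is a nonzero integer. Therefore

$$|\xi|/X^2\ge cX^{-2r\nu}=cB^{-r}.\qquad■$$

From now on $\Xi$ is a fixed smooth $1$-periodic function which maps $[1/4,3/4]$ affinely onto $[-3n,3n]$. It acts on vectors coordinatewise.

**Theorem 10** *Let $s\ge1$ and $m\le r$. Then*

$$\underline\kappa\ge\frac{n+m}r-\frac m{r\alpha_-}.$$

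**Proof.** Fix $\gamma$ and $b$, let $B$ be large, and take the sets of Lemma 9. Let $j$ be the least integer with $\beta^{mj}\ge8B^r/c_0$. Moving each $t\in\mathcal T$ by at most $c_0B^{-r}/4$, we may assume that it has the form $2\mu\beta^{-mj}-1$ with $0\le\mu<\beta^{mj}$. Then (5) still holds with $c_0/2$ in place of $c_0$. Define

$$1/\varrho:=\lceil|\mathcal A|^{(n-1)/m}\rceil,\qquad\delta:=\varrho b^{-j},\qquad\ell:=B\delta.$$

Since $B\le\beta^{mj/r}\le b^j$, we have $\ell\le\varrho\le1$. Moreover, $\delta^{-m}$ is comparable to $B^{\alpha_b}$, where

$$\alpha_b:=(n-1)\Big(\frac r2-1\Big)+r\,\frac{\log b}{\log\beta}\longrightarrow\alpha_-\quad(b\to\infty).\tag{6}$$

Divide $[0,1]^m$ into blocks of side $\varrho$, and assign a different block to each $a\in\mathcal A^{n-1}$. By means of a fixed cutoff function we obtain a smooth periodic mapping $A:\mathbb R^m\to\mathbb R^{n-1}$ which equals $a$ on the copy of $[1/b,1-1/b]^m$ in the block of $a$, and which satisfies $|\nabla^iA|\le C\varrho^{-i}$. Put $\Gamma(y):=2\Gamma_j(y/\varrho)-1$.

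For each $(a,t)$ there is now a cube $Y_{a,t}$ of side $\delta/b$ on which $(A,\Gamma)=(a,t)$. Both $A$ and $\Gamma$ have derivatives of order $i\le r$ bounded by $C\ell^{-i}$. Writing $(\xi',\xi_n):=\Xi(x/\ell)$, we set

$$\Phi(x,y):=\xi_n-2\langle A(y),\xi'\rangle+|A(y)|^2-\Gamma(y).$$

Then $\|\ell^r\Phi\|_{C^r}\le C$.

Consider indices $\iota=(J,a,t,v)$, where $J$ is one of the $\lfloor1/\ell\rfloor^n$ cubes of the $\ell$-grid contained in $[0,1]^n$, $(a,t)\in\mathcal A^{n-1}\times\mathcal T$ and $v\in\mathcal V^{n-1}$. Let $x_\iota$ be the point in the concentric half of $J$ with

$$\Xi(x_\iota/\ell)=\big(a+v,\ |a|^2+2\langle a,v\rangle+t\big).$$

For $y\in Y_{a',t'}$ a direct computation gives

$$\Phi(x_\iota,y)=|a'-a|^2-2\langle a'-a,v\rangle+t-t'.$$

Consequently, $\Phi(x_\iota,\cdot)=0$ on $Y_{a,t}$, while $\ell^r|\Phi(x_\iota,\cdot)|\ge c_0\delta^r/2$ on every other cube $Y_{a',t'}$.

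Points $x_\iota$ with the same $(a,t)$ are at least $c\delta$ apart. Let $\chi_\iota(x,y)\in[0,1]$ be a rescaled bump function which equals $1$ at $(x_\iota,\text{center of }Y_{a,t})$ and is supported in a ball around this point. We take the radius to be a small fixed multiple of $\delta$, so that the balls are disjoint and their $y$-projections lie inside the respective cubes. Extend the $\chi_\iota$ periodically in $y$. For $\omega_\iota\in\{0,1\}$ define

$$g_0,\ g_1:=c_1\Big(\pm\ell^r\Phi-\frac{c_0}2\,\delta^r\sum_\iota\omega_\iota\chi_\iota\Big),\qquad g_k:=g_0\quad(k\ge2).$$

For a small constant $c_1$ these data define a function $\varphi_\omega\in\mathcal F$.

At $x_\iota$ one has $\sigma(x_\iota,y)\ge0$ for all $y\in[0,1]^m\setminus Y_{a,t}$, and on $Y_{a,t}$ only the bump $\chi_\iota$ contributes. Hence

$$\varphi_\omega(x_\iota)=-\tfrac12c_0c_1\delta^r\omega_\iota.$$

The functions $\varphi_\omega$ are thus pairwise $c\delta^r$ apart. After decreasing $c$, the entropy $\mathcal H(c\delta^r)$ is at least the number of indices:

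$$\mathcal H(c\delta^r)\ge\lfloor1/\ell\rfloor^n|\mathcal A|^{n-1}|\mathcal T||\mathcal V|^{n-1}\ge c\,\delta^{-n}B^{\alpha_--1-n\gamma}.$$

As $B$ runs through all large real numbers, we obtain $r\underline\kappa\ge n+m(\alpha_--1-n\gamma)/\alpha_b$. It remains to let $\gamma\downarrow0$ and $b\to\infty$, using (6). ■

In two situations the upper estimate is an equality.

**Theorem 11** *(a) If $n=1$ and $s\ge1$, then*

$$\underline\kappa=\overline\kappa=\begin{cases}\dfrac{m+1}r-\dfrac m{r^2},&\text{if } m\le r,\\[2mm]1,&\text{if } m\ge r.\end{cases}$$

*(b) If $s\ge n$ and $m\ge rn$, then $\underline\kappa=\overline\kappa=n$.*

**Proof.** (a) Here $\alpha_-=\alpha_+=r$, so Theorems 7 and 10 settle the case $m\le r$. The other case follows from (2), because $\mathcal F$ grows with $m$.

(b) We may take $s=n$ and $y=(y^1,\dots,y^n)$ with $y^k\in\mathbb R^r$. Apply Lemma 8 in dimension $r$, and put $e_k:=x_k-\Gamma_j(y^k)$ for $1\le k\le n$ and $e_0:=-e_1-\dots-e_n$. Then $\max_{k\ge0}e_k\ge n^{-1}\max_{k\ge1}|e_k|$.

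For $\mu=(\mu_1,\dots,\mu_n)$ let $\chi_\mu(y)$ be a bump of height $1$ in $Y_{\mu_1}\times\dots\times Y_{\mu_n}$, extended periodically. The data

$$g_k:=c\Big((\beta/b)^{rj}e_k-n^{-1}b^{-rj}\sum_\mu\omega_\mu\chi_\mu\Big),\qquad\omega_\mu\in\{0,1\},$$

define members of $\mathcal F$ with $\varphi(\beta^{-rj}\mu)=-cn^{-1}b^{-rj}\omega_\mu$. There are $\beta^{rjn}$ indices $\mu$, so $\underline\kappa\ge n\log\beta/\log b$. Let $b\to\infty$ and use (2). ■

**Remark 1** For $r\ge3$ one has $nr/6\le\alpha_-\le\alpha_+\le nr$. If also $s\ge1$ and $m\le r$, both entropy exponents therefore fall short of $(n+m)/r$ by an amount between $m/(nr^2)$ and $6m/(nr^2)$. If in addition $n\ge2$, then $\alpha_->r$, so the obvious extension $(n+m)/r-m/r^2$ of Theorem 11(a) is false. We do not know the exact exponent in this range. The proof of Theorem 10 links it to a version, with many points on each hyperplane, of the minimal distance problem studied in [4, 9].

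## 4 The order of smoothness

Finite differences can be estimated line by line. The case $n=1$ of Lemma 6 therefore leads to an exact result in all dimensions.

**Theorem 12** *Let $n\ge1$, $s\ge1$ and $0<p<\infty$. If $m\le r$, then*

$$\theta_p=\min\Big\{\theta^*,\ 1+\frac{r-m}{pr}\Big\},\qquad\text{where }\ \theta^*:=\frac{r^2}{(m+1)r-m}.$$

*If $m\ge r$, then $\theta_p=1$.*

**Proof.** The members of $\mathcal F$ are uniformly Lipschitzian and the class grows with $m$. It thus suffices to treat $m\le r$, in which case $1\le\theta^*<r$.

We first estimate the differences for $n=1$, using only (1) and the bounds on the data. Fix $\gamma\in(0,1)$ and an integer $q\ge1+(r-1)/\gamma$. Let $h>0$ be so small that $d:=h^{1-\gamma}\ge2qh$, and let $h^{\theta^*}\le\varepsilon\le h$.

Apply Lemma 4 with $\delta$ comparable to $\varepsilon^{1/r}$. Then apply Lemma 6, taking for $w_0$ and $\ell$ the largest powers of $1/L$ not exceeding $h$ and $(\varepsilon/h)^{1/(r-1)}$, respectively. Call a patch *large* if its side exceeds $w_0$. For a large patch write $F=u+E$ with $u=\Psi\circ P$. All these functions $E$ have a common Lipschitz constant $K=C\ell^{r-1}$.

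Form a finite set $Z$ consisting of the following points:

- $0$, $1$ and the endpoints of all patches;
- for each large patch, the points which Theorem 2(b) provides for $u$;
- for each pair of large patches with $Q\subseteq\tilde Q$, boundedly many points dividing $Q$ into open intervals on each of which $|(u-\tilde u)'|\le3K$ or $F-\tilde F$ has no zero.

The last choice is possible by Theorem 2(b). Indeed, on an interval where $(u-\tilde u)'$ is continuous and of modulus greater than $3K$, the function $F-\tilde F$ is strictly monotone, and we add its only possible zero to $Z$.

By Lemma 6(c), each large patch lies within at most $C\log(1/h)$ large patches. Together with Lemma 6(b), this gives

$$|Z|\le C\varepsilon^{-m/r}\ell^{-1}h^{-2\gamma}.$$

Let $\operatorname{dist}(x,Z)>d$ and $I:=[x,x+qh]$. Every patch which meets $I$ contains $[x-d,x+d]$, so these patches are large and nested. If two of them attain $\psi$ somewhere in $I$, their difference has a zero in $I$ and is therefore $5K$-Lipschitzian there. Hence $\psi-u$ is $6K$-Lipschitzian on $I$, where $u$ belongs to any one of the patches attaining $\psi$ in $I$.

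We have $|u'|\le C$, and the derivatives of $u$ up to order $q$ are monotone on $[x-d,x+d]$. If a function is bounded by $a$ on an interval and has a monotone derivative, then this derivative is bounded by $2a/t$ at distance $t$ from the endpoints. Using this repeatedly on shrinking intervals, we get $|u^{(q)}|\le Cd^{1-q}$ on $I$. Thus

$$|\Delta_h^q\varphi(x)|\le C\big(\delta^r+Kh+h^qd^{1-q}\big)\le C\varepsilon.$$

With $\lambda:=m/r+1/(r-1)$ one has $\lambda\theta^*=r/(r-1)$. The set where $|\Delta_h^q\varphi|>C\varepsilon$ therefore has measure at most

$$2d|Z|\le Ch^{-3\gamma}\big(h^{\theta^*}/\varepsilon\big)^\lambda.$$

Also, $|\Delta_h^q\varphi|\le Ch$ everywhere. Summing over dyadic values $\varepsilon\in[h^{\theta^*},h]$ and using $\lambda(\theta^*-1)=1-m/r$, we arrive at

$$\|\Delta_h^q\varphi\|_{L^p}^p\le Ch^{-4\gamma}\max\big\{h^{p\theta^*},\ h^{p+1-m/r}\big\}.\tag{7}$$

For $h$ bounded away from zero, (7) is trivial.

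For general $n$, extend the data from the unit cube to the whole space with comparable $C^r$ bounds, and define $\varphi$ by (1). Apply (7), after rescaling, on segments of length $\sqrt n$ parallel to $h$, and integrate over the transversal variables. Since $\gamma$ is arbitrary, $\theta_p$ is at least the asserted value.

For the opposite inequality we use Lemma 8 with

$$\delta:=b^{-j},\qquad N:=\beta^{mj}=\delta^{-m'},\qquad\ell:=\delta N^{1/r},$$

where $m':=m\log\beta/\log b$. Let $\chi(y)$ be a periodic sum of bumps of height $1$, one in each cube $Y_\mu$, with $\|\chi\|_{C^r}\le C\delta^{-r}$. Consider the data

$$g_0,\ g_1:=c\Big(\pm\ell^r\big(\xi(x)-\Gamma_j(y)\big)-\tfrac12\delta^r\chi(y)\Big),\qquad g_k:=g_0\quad(k\ge2),$$

with either $\xi(x)=\Xi(x_1/\ell)$ or $\xi(x)=x_1/\ell^r$. For small $c$, both choices define members of $\mathcal F$. Wherever $0\le\xi\le1-1/N$, one has

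$$\varphi(x)=c\delta^r\Big(\operatorname{dist}(N\xi(x),\mathbb Z)-\tfrac12\Big).$$

Choose $h$ along the first axis so that, on the affine parts of $\xi$, it shifts $N\xi$ by $1/2$. This shift changes the sign of $\operatorname{dist}(N\xi,\mathbb Z)-1/4$. For any fixed $q$ and large $j$, we obtain $|\Delta_h^q\varphi|\ge c\delta^r$ on a set of measure at least $c$ in the first case and at least $cN\delta^r$ in the second.

The length $|h|$ is comparable to $\ell/N$ in the first case and to $\delta^r$ in the second. Letting $j\to\infty$, we find

$$\theta_p\le\frac r{1+m'-m'/r}\qquad\text{and}\qquad\theta_p\le1+\frac{r-m'}{pr}.$$

Finally, $m'\to m$ as $b\to\infty$. ■

**Remark 2** Let Condition C\* hold, let the data be $C^r$ with $r>m$, and let $1\le p<\infty$. By the standard embeddings of Besov spaces, the gradient $\nabla\varphi$, which is an almost everywhere defined selection of the Clarke subdifferential, belongs to $W^{\theta,p}_{\mathrm{loc}}$ whenever

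$$0<\theta<\min\Big\{\frac{(r-1)(r-m)}{(m+1)r-m},\ \frac{r-m}{pr}\Big\}.$$

For $s\ge1$ and $m\ge r$, the class $\mathcal F$ admits no uniform estimate of this kind for any $\theta>0$. Theorem 7 and estimate (7) also hold for $s=0$, but we do not claim that they are sharp in that case.

## References

[1] R.I. Boţ, *An upper estimate for the Clarke subdifferential of an infimal value function proved via the Mordukhovich subdifferential*, Nonlinear Analysis 75, 1141-1146, 2012

[2] G. Bourdaud, Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, Journal of Functional Analysis 97, 351-360, 1991

[3] J. Bourgain, L. Guth, *Bounds on oscillatory integral operators based on multilinear estimates*, Geometric and Functional Analysis 21, 1239-1295, 2011

[4] A. Cohen, C. Pohoata, D. Zakharov, *Lower bounds for incidences*, Inventiones Mathematicae 240, 2025

[5] D. Dorsch, H.Th. Jongen, V. Shikhman, *On topological properties of min-max functions*, Set-Valued and Variational Analysis 19(2), 237-253, 2011

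[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998

[7] R. Kaufman, *A singular map of a cube onto a square*, Journal of Differential Geometry 14, 593-594, 1979

[8] A.N. Kolmogorov, V.M. Tikhomirov, *ε-entropy and ε-capacity of sets in functional spaces*, American Mathematical Society Translations (2) 17, 277-364, 1961

[9] C. Pohoata, *The sharp exponent for the minimal distance problem*, preprint, 2026

[10] W.M. Schmidt, *Simultaneous approximation to algebraic numbers by rationals*, Acta Mathematica 125, 189-201, 1970

[11] M. Sharir, P.K. Agarwal, *Davenport-Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, 1995

[12] H. Whitney, *A function not constant on a connected set of critical points*, Duke Mathematical Journal 1, 514-517, 1935

[13] Y. Yomdin, *On functions representable as a supremum of a family of smooth functions II*, SIAM Journal on Mathematical Analysis 17, 961-969, 1986

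[14] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer-Verlag, Berlin, 2004
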